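# Sharp limits of variable selection for skewness in skew-t-normal models with observation-specific locations and scales

Claude

*Autonomous unpublished manuscript*

The existing theory for selecting the explanatory variables of the skewness parameter of a *skew-t-normal* (StN) distribution assumes correct regression models for the location and the scale. In this article, we determine what can be achieved without them. Each of the $n$ observations has its own unknown location and scale, confined only to a known compact set with nonempty interior, and the degrees of freedom $\nu>2$ are known. The $r$ skewness coefficients are bounded, a bounded number of them are nonzero, and the design is bounded, well conditioned and contains an intercept. For $2\le r\le \mathrm e^n$, we prove that the minimax estimation error and the smallest coefficient size permitting correct selection are both of order $(\log r/n)^{1/\nu}$. Away from symmetry, any exponent below $1/2$ is attainable in place of $1/\nu$. For fixed $r$, the boundary for detecting skewness is of exact order $(\log n)^{(\nu-2)/2}/\sqrt n$.

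AMS 2000 subject classifications: Primary 62C20; Secondary 62F12.

Keywords and phrases: Incidental parameters, Minimax lower bound, Semiparametric models, Skew-t-normal distribution, Variable selection.

## 1. INTRODUCTION

Responses in economics and biomedicine are often both asymmetric and heavy tailed, and several families of distributions have been designed for them. Azzalini (1985) introduced the skew-normal distribution. Gómez et al. (2007) studied the StN distribution, in which a Student $t$ density takes the place of the normal one. Lin et al. (2009) developed diagnostics for nonlinear StN regression, and Ho et al. (2012) gave EM-type algorithms for StN mixtures.

Variable selection for these families has been based on the penalized likelihood of Fan and Li (2001). Wu, Zhang and Xu (2013) treated the location and scale of the skew-normal distribution. Wu, Tian, Zhang and Ma (2017) attached a regression model to each of the location, scale and skewness of the StN distribution, and obtained root-$n$ consistency and an oracle property for a fixed number of parameters. They raised the problems of diverging dimension and of semiparametric models. If the skewness is the object of interest, both problems lead to the same question: how much survives when the location and the scale are not modeled at all?

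This is an incidental parameter problem (Neyman and Scott, 1948), with two nuisance parameters for every scalar observation. Bonhomme (2012), Dhaene and Weidner (2023) and Bonhomme et al. (2024) constructed estimating functions that are exactly or approximately insensitive to such parameters. As Dhaene and Weidner note, several outcomes per unit are typically needed. Zhang (2026) obtained sharp rates in skewed frontier models with unit effects and at least two observations per unit. Matias (2002) and Butucea and Matias (2005) studied the estimation of a noise level from one observation per unit. For normal noise and bounded means, Kotekal (2024) proved that the minimax error for the variance is as large as $\log\log n/\log n$. Hallin and Ley (2014) and Song (2026) analyzed slow rates with a different cause, a singular Fisher information matrix.

However, to our knowledge, it has not been shown that the StN skewness can even be estimated consistently when the location and the scale both vary freely in a compact set. We show that it can, and we find the exact cost. For known $\nu>2$, and under the sparsity and design conditions of Section 2.3, the threshold for variable selection is $(\log r/n)^{1/\nu}$. For fixed $r$, detecting that some skewness is present costs only a factor $(\log n)^{(\nu-2)/2}$ over the root-$n$ rate.

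The paper proceeds as follows. Section 2 introduces the model, the estimating functions and the theorems. Section 3 describes the estimators and their tuning. Section 4 works out an example with $\nu=3$, and Section 5 concludes. All proofs are in the two appendices.

## 2. VARIABLE SELECTION WITH OBSERVATION-SPECIFIC LOCATIONS AND SCALES

### 2.1 The model with skew-t-normal distribution

The StN density is $2\sigma^{-1}t_\nu(z)\Phi(\lambda z)$, where $z=(y-\mu)/\sigma$, $t_\nu$ is the Student density and $\Phi$ is the standard normal distribution function. Throughout, we multiply $\sigma$ and $\lambda$ by $\sqrt\nu$, which affects neither supports nor rates. As McCullagh (1996) did for the Cauchy family, we combine location and scale into the complex number $\zeta=\mu+\mathrm i\sigma$. The density becomes

$$
p_{\zeta,\lambda}(y)=2f_\zeta(y)\Phi(\lambda z_\zeta),\qquad f_\zeta(y)=\frac{c_\nu\sigma^\nu}{|y-\zeta|^{2a}},\qquad z_\zeta=\frac{y-\mu}{\sigma},\tag{1}
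$$

where $a=(\nu+1)/2$ and $c_\nu=\Gamma(a)/\{\sqrt\pi\,\Gamma(\nu/2)\}$.

Let $K$ be a compact subset of the open upper half-plane. For $1\le s\le r$ and $B>0$, let $\mathcal A$ be the set of $\alpha\in\mathbb R^r$ with at most $s$ nonzero components and $\|\alpha\|_1\le B$. We study the model

$$
\begin{cases}
Y_i\overset{\text{ind}}{\sim}p_{\zeta_i,\lambda_i}, & i=1,\ldots,n,\\
\zeta_i\in K,\\
\lambda_i=w_i^\top\alpha, & \alpha\in\mathcal A.
\end{cases}\tag{2}
$$

The $\zeta_i$ are unknown and may depend on the covariates in any way. Wu et al. (2017) assume $\mu_i=x_i^\top\beta$ and $\log\sigma_i^2=z_i^\top\gamma$. Model (2) is their saturated case, in which $x_i$ and $z_i$ are the $i$-th unit vector of $\mathbb R^n$. It contains every parametric or nonparametric specification of location and scale with values in $K$.

The aim is to estimate $\alpha$ and its support $S(\alpha)=\{j:\alpha_j\ne0\}$. We write $\mathcal A(h)$ for the set of $\alpha\in\mathcal A$ whose nonzero components are at least $h$ in absolute value.

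### 2.2 Estimating functions

Define the strictly increasing function

$$
\Psi(\lambda)=\int_0^\lambda|u|^{\nu-1}\mathrm e^{u^2/2}\,\mathrm du .
$$

In Appendix A we continue the density (1) into the complex plane and integrate it along a line passing above its singularities. The result is a constant multiple of $\Psi(\lambda)$, whatever the value of $\zeta$. This integral can be approximated by ordinary expectations.

**Proposition 1.** *Let $\eta>0$. There is a constant $C=C(\nu,K,B,\eta)$ with the following property. For every $A\in(0,2B]$ and $\varepsilon\in(0,1)$ there is a real function $g=g_{A,\varepsilon}$ such that, for all $\zeta\in K$ and $|\lambda|\le A$,*

$$
|E_{\zeta,\lambda}\,g(Y)-\Psi(\lambda)|\le\varepsilon A^\nu,\qquad |g|\le C\varepsilon^{-\eta},\qquad E_{\zeta,\lambda}\,g(Y)^2\le C\varepsilon^{-2\eta}A^\nu .
$$

The function $g$ is given explicitly in (A.4). For a pilot value $\bar\alpha\in\mathcal A$ and a radius $d\in(0,B]$, put

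$$
A_i=|w_i^\top\bar\alpha|+d,\qquad \omega_i=(d/A_i)^{\nu-1},\qquad g_i=g_{A_i,\,\varepsilon_0d/A_i},
$$

where $\varepsilon_0\in(0,1)$ is a tuning constant. Our estimating function is

$$
U(\alpha';\bar\alpha,d)=\frac1n\sum_{i=1}^n\omega_iw_i\{g_i(Y_i)-\Psi(w_i^\top\alpha')\}.\tag{3}
$$

It involves no estimate of any location or scale.

### 2.3 Minimax properties

We use the following conditions.

(C1) The value $\nu>2$ and the set $K$ are known, and $K$ has nonempty interior.

(C2) The vectors $w_i$ are fixed, with $|w_{ij}|\le1$. The bounds $s$ and $B$ are known.

(C3) For a known $\kappa>0$, $\;n^{-1}\sum_i(w_i^\top v)^2\ge\kappa\|v\|_1^2$ for every $v$ with at most $2s$ nonzero components.

(C4) There is an intercept, $w_{i1}=1$ for all $i$. Also $s\ge2$ and $\log r\le n$.

Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $\nu,K,s,B$ and $\kappa$. Their values may change between occurrences. Write $\boldsymbol\zeta=(\zeta_1,\ldots,\zeta_n)$.

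**Theorem 1** (Lower bound). *Under (C1), (C2) and (C4), there is $c>0$ such that, with $h_n=c(\log r/n)^{1/\nu}$, every selection rule $\hat S$ and every estimator $\hat\alpha$ satisfy*

$$
\sup_{\alpha\in\mathcal A(h_n),\,\boldsymbol\zeta\in K^n}\Pr\{\hat S\ne S(\alpha)\}\ge\frac13,\qquad
\sup_{\alpha\in\mathcal A,\,\boldsymbol\zeta\in K^n}\Pr\{\|\hat\alpha-\alpha\|_1\ge h_n\}\ge\frac13 .
$$

The bound holds for every design satisfying these conditions, and however small the fixed set $K$ may be. The next theorem attains it. For $\delta\in(0,1/2]$, put $\ell_n=n^{-1}\log(r/\delta)$.

**Theorem 2** (Matching upper bound). *Under (C1)–(C3), there is a constant $C_*$ such that, for every $\delta\in(0,1/2]$, the estimator $\hat\alpha$ of Section 3.1 satisfies*

$$
\sup_{\alpha\in\mathcal A,\,\boldsymbol\zeta\in K^n}\Pr\{\|\hat\alpha-\alpha\|_1>C_*\ell_n^{1/\nu}\}\le\delta .
$$

*Consequently, $\hat S=\{j:|\hat\alpha_j|>C_*\ell_n^{1/\nu}\}$ equals $S(\alpha)$ with probability at least $1-\delta$ for all $\alpha\in\mathcal A(3C_*\ell_n^{1/\nu})$ and $\boldsymbol\zeta\in K^n$.*

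The parameters used to prove Theorem 1 are close to $\alpha=0$. Away from symmetry, little is lost.

**Theorem 3** (Nearly root-$n$ rate). *Assume (C1) and (C2), and let $\eta\in(0,1/2)$ and $\delta\in(0,1/2]$. Suppose that the true $\alpha\in\mathcal A$ satisfies*

$$
\frac1n\sum_{i=1}^n|w_i^\top\alpha|^{\nu-1}(w_i^\top v)^2\ge\kappa\|v\|_1^2\tag{4}
$$

*for every $v$ with at most $2s$ nonzero components. Then, for every $\boldsymbol\zeta\in K^n$, the estimator $\tilde\alpha$ of Remark 1 satisfies $\|\tilde\alpha-\alpha\|_1\le C\ell_n^{1/2-\eta}$ with probability at least $1-\delta$. Here $C$ also depends on $\eta$.*

For example, (4) holds with some $\kappa>0$ when (C3) holds and the $|\lambda_i|$ are bounded away from zero.

Finally, consider deciding whether the skewness model is empty. Let $\mathcal R_n(h)$ be the infimum, over all tests, of the sum of the maximal error probabilities for $\alpha=0$ against $\{\alpha\in\mathcal A:\|\alpha\|_1\ge h\}$. Under both hypotheses, $\boldsymbol\zeta$ ranges over $K^n$.

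**Theorem 4** (Detection boundary). *Assume (C1)–(C3) with $r$ fixed, and put*

$$
\rho_n=(\log n)^{(\nu-2)/2}/\sqrt n .
$$

*For every $\delta\in(0,1/2]$ there are $c,C>0$, depending also on $r$ and $\delta$, such that for all large $n$,*

(*i*) $\mathcal R_n(C\rho_n)\le\delta$;

(*ii*) $\mathcal R_n(c\rho_n)\ge1-\delta$.

## 3. COMPUTATION

### 3.1 Algorithm

The estimator halves its error repeatedly on a sequence of nets. This device comes from the local entropy method of Le Cam (1973); see Neykov (2023) for an iterative version.

Put $d_k=B2^{-k}$ and $\mathcal A_0=\{0\}$. For $k\ge1$, let $\mathcal A_k$ be a maximal subset of $\mathcal A$ whose points are more than $d_k/2$ apart in $\|\cdot\|_1$.

Step 1. Set $k=0$ and $\alpha^{(0)}=0$.

Step 2. If $d_k\le C_*\ell_n^{1/\nu}$, stop and return $\hat\alpha=\alpha^{(k)}$.

Step 3. Let $\check\alpha$ be a measurable minimizer of $\|U(\alpha';\alpha^{(k)},d_k)\|_\infty$ over the compact set $\{\alpha'\in\mathcal A:\|\alpha'-\alpha^{(k)}\|_1\le d_k\}$. Let $\alpha^{(k+1)}$ be a point of $\mathcal A_{k+1}$ nearest to $\check\alpha$. Increase $k$ by one and return to Step 2.

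**Remark 1:** Under (4), one step suffices. If $\ell_n<1$, let $\tilde\alpha$ minimize $\|\tilde U(\alpha')\|_\infty$ over $\mathcal A$, where

$$
\tilde U(\alpha')=\frac1n\sum_{i=1}^nw_i\{g_{B,\ell_n}(Y_i)-\Psi(w_i^\top\alpha')\}
$$

and $g_{B,\ell_n}$ is constructed with the $\eta$ of Theorem 3. If $\ell_n\ge1$, set $\tilde\alpha=0$.

**Remark 2:** Both estimators search over supports. They serve to show which rates are attainable, and we make no claim about their numerical efficiency.

### 3.2 Choosing the tuning parameters

In (3) we take $\eta=\min(\nu-2,1)/2$. The constant $\varepsilon_0$ controls the bias and is chosen small in terms of $\nu$ and $\kappa$, as specified after (B.3). The stopping constant $C_*$ is then chosen large enough for (B.4). None of these choices depends on the data or on $n$, $r$ or $\delta$.

## 4. AN EXAMPLE

Let $\nu=3$, and let $K$ contain the disc bounded by the circle

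$$
\mu^2+(\sigma-5/4)^2=9/16 .
$$

Appendix A defines a probability measure $G_{1/3}$ on this circle. In its notation, $a=2$, $L_1(t)=1$ and $L_2(t)=(1+t^2)/(1-t^2)$. Lemma 2 therefore gives

$$
\int f_\zeta(y)\,\mathrm dG_{1/3}=f_{\mathrm i}(y),\qquad\int z_\zeta f_\zeta(y)\,\mathrm dG_{1/3}=\tfrac45\,yf_{\mathrm i}(y).
$$

Mixing over the circle thus preserves the $t$ density exactly and, to first order, multiplies the skewness by $4/5$.

Take two groups, with $w_i=(1,0)^\top$ in the first and $w_i=(1,1)^\top$ in the second, and compare two situations.

(a) All locations are 0, all scales are 1, and $\alpha=(\lambda,-\lambda/5)^\top$. The model of Wu et al. (2017) holds, and the group indicator affects the skewness.

(b) The first group is as in (a), the $\zeta_i$ of the second group are drawn independently from $G_{1/3}$, and $\alpha=(\lambda,0)^\top$. The indicator does not affect the skewness.

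The argument following (A.7) applies with $N=3$. It bounds the Kullback–Leibler divergence between the two samples by $Cn|\lambda|^3$ for small $\lambda$. Now let $\lambda=n^{-2/5}$, so that the group effect in (a) is far above $n^{-1/2}$. The divergence tends to zero. Any rule that keeps the indicator with probability tending to one in (a) therefore also keeps it, wrongly, in (b).

Table 1 lists the rates for the degrees of freedom recommended by Wu et al. (2017).

*Table 1. Exact orders in model (2) under (C1)–(C4), for fixed $r$*

| $\nu$ | Selection and estimation | Detection |
|---|---|---|
| 3 | $n^{-1/3}$ | $(\log n)^{1/2}/\sqrt n$ |
| 4 | $n^{-1/4}$ | $(\log n)/\sqrt n$ |
| 5 | $n^{-1/5}$ | $(\log n)^{3/2}/\sqrt n$ |

## 5. CONCLUSION

We showed that the skewness variables of an StN regression can be selected with no model for the location or the scale, provided these lie in a known compact set. Under (C1)–(C4), the threshold is of order $(\log r/n)^{1/\nu}$, and no procedure improves on it. For fixed $r$ there is a polynomial gap between selection and detection. Within this gap one can tell that the responses are skewed, but cannot always tell which variables are responsible.

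The results are sharp in order only, and the dependence on $s$ is not tracked. We do not know whether the loss $\eta$ in Theorem 3 can be removed. Unknown $\nu$, and smoothness classes lying between the parametric model and (2), remain to be studied.

## APPENDIX A: PROPERTIES OF THE DENSITY FUNCTION (1)

### A.1 A contour integral free of location and scale

For $\operatorname{Im}y\ge0$ and $|y|>|\zeta|$, define

$$
\tilde p(y)=2c_\nu\sigma^\nu y^{-2a}(1-\zeta/y)^{-a}(1-\bar\zeta/y)^{-a}\,\Phi\{\lambda(y-\mu)/\sigma\},
$$

with $0\le\arg y\le\pi$ and principal values for the other two powers. This function is continuous, and analytic in the interior of its domain. For real $y$ it equals $\chi(y)p_{\zeta,\lambda}(y)$, where $\chi(y)=1$ for $y>0$ and $\chi(y)=\mathrm e^{-2\pi\mathrm ia}$ for $y<0$. Integrating the normal density along a vertical segment gives

$$
|\Phi(u)|\le2\exp\{(\operatorname{Im}u)^2\},\qquad u\in\mathbb C.\tag{A.1}
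$$

**Lemma 1.** *For $T>|\zeta|$,*

$$
\int_{\operatorname{Im}y=T}\tilde p(y)\,\mathrm dy=\Lambda_\nu\Psi(\lambda),\qquad\Lambda_\nu=\frac{2^{1-\nu/2}\mathrm e^{-\mathrm i\pi\nu/2}}{\Gamma(\nu/2)} .
$$

**Proof.** On this line, the product of the three powers is $(y-\zeta)^{-a}(y-\bar\zeta)^{-a}$, with principal values. Substituting $z=(y-\mu)/\sigma$ turns the integral into

$$
J(\lambda)=2c_\nu\int_{\operatorname{Im}z=T'}(z-\mathrm i)^{-a}(z+\mathrm i)^{-a}\Phi(\lambda z)\,\mathrm dz,\qquad T'=T/\sigma>1 .
$$

By (A.1) and Cauchy's theorem, $J$ does not depend on $T'>1$. Letting $T'\to\infty$ gives $J(0)=0$.

We may differentiate under the integral, because $|z|^{-\nu}$ is integrable on the line. Put $u=-(1+z^2)$, with $\arg u=\arg(z-\mathrm i)+\arg(z+\mathrm i)-\pi$. Then $u$ travels clockwise along a parabola around the negative real axis, and $z\,\mathrm dz=-\mathrm du/2$. Reversing the orientation, we obtain for $\lambda\ne0$

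$$
J'(\lambda)=\frac{c_\nu\mathrm e^{-\mathrm i\pi a}\mathrm e^{\lambda^2/2}}{\sqrt{2\pi}}\int_{-\infty}^{(0+)}u^{-a}\mathrm e^{\lambda^2u/2}\,\mathrm du .
$$

By Hankel's formula (Whittaker and Watson, 1927, §12.22), the last integral is $2\pi\mathrm i(\lambda^2/2)^{a-1}/\Gamma(a)$. Hence $J'(\lambda)=\Lambda_\nu|\lambda|^{\nu-1}\mathrm e^{\lambda^2/2}$. ∎

**Proof of Proposition 1.** We use a quenching function in the manner of Carleman (see Aizenberg, 1993).

Put $y_0=4B\max_K|\zeta|/A$, so that $y_0\ge2\max_K|\zeta|$. Let $H(x)=y_0\tilde p(y_0x)$ on $D=\{x:\operatorname{Im}x\ge0,\ |x|\ge1\}$. Since $|\lambda|y_0\le C$, (A.1) gives

$$
|H(x)|\le CA^\nu|x|^{-\nu-1}\exp\{C_1(\operatorname{Im}x)^2\},\qquad x\in D.\tag{A.2}
$$

For an integer $m\ge1$, set

$$
R=4^{1+1/\eta},\qquad T=\sqrt m,\qquad\Omega=(C_1+\log R)\sqrt m .
$$

Define $b_k\ge0$ by $\exp\{\Omega R\xi/(1-\xi)\}=\sum_{k\ge0}b_k\xi^k$. Then $\sum_kb_k2^{-k}=\mathrm e^{\Omega R}\le C2^m$, because $\Omega R$ is a constant multiple of $\sqrt m$. Let

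$$
u(x)=\mathrm e^{\mathrm i\Omega x}\sum_{k<m}b_k\xi^k,\qquad\xi=\frac{x}{x+\mathrm iR}.
$$

On $D$ we have $|\xi|\le1$. On the semicircle $\{x\in D:|x|=1\}$ we have $|\xi|\le1/R$, and there the full series sums to $\mathrm e^{-\mathrm i\Omega x}$. Therefore

$$
|u(x)|\le C4^m\mathrm e^{-\Omega\operatorname{Im}x}\ \text{ on }D,\qquad|1-u(x)|\le C(4/R)^m\ \text{ on the semicircle}.\tag{A.3}
$$

By Lemma 1 and Cauchy's theorem,

$$
\Lambda_\nu\Psi(\lambda)=\int_{\operatorname{Im}x=T}Hu\,\mathrm dx+\int_{\partial D}H(1-u)\,\mathrm dx .
$$

Since $\exp(C_1T^2-\Omega T)=R^{-m}$, the bounds (A.2) and (A.3) show that the first integral is at most $CA^\nu(4/R)^m$ in modulus. The same bound holds for the semicircular part of the second. Define

$$
g(y)=\operatorname{Re}\big[\Lambda_\nu^{-1}\chi(y)\{1-u(y/y_0)\}\big]\,1\{|y|\ge y_0\}.\tag{A.4}
$$

The remaining part of $\partial D$ is real, so

$$
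|E_{\zeta,\lambda}\,g(Y)-\Psi(\lambda)|\le C_2A^\nu(4/R)^m=C_2A^\nu4^{-m/\eta}.
$$

Take the least $m\ge1$ with $C_24^{-m/\eta}\le\varepsilon$. Then $|g|\le C4^m\le C\varepsilon^{-\eta}$. Finally, (A.2) gives $\Pr(|Y|\ge y_0)\le CA^\nu$, which yields the second moment bound. ∎

### A.2 A mean value property

From now on (C1) is in force. After an affine transformation of the responses, we may assume that $\mathrm i$ is an interior point of $K$. Write $f=f_{\mathrm i}$ and $\langle y\rangle=1+|y|$. Uniformly over $\zeta\in K$, we have $f_\zeta(y)\asymp\langle y\rangle^{-\nu-1}$ and $|z_\zeta|\le C\langle y\rangle$.

Introduce coordinates $\theta$ and $(t,\psi)$ by

$$
\frac{y-\mathrm i}{y+\mathrm i}=\mathrm e^{-\mathrm i\theta},\qquad\frac{\zeta-\mathrm i}{\zeta+\mathrm i}=t\mathrm e^{-\mathrm i\psi},\qquad0\le t<1,
$$

so that $y=\cot(\theta/2)$. Let $P_t(\theta)=(1-t^2)/|1-t\mathrm e^{\mathrm i\theta}|^2$ be the Poisson kernel. Direct calculation gives

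$$
\frac{\sigma}{|y-\zeta|^2}=\frac{P_t(\theta-\psi)}{1+y^2},\qquad f_\zeta(y)=\sigma^{a-1}P_t(\theta-\psi)^af(y).\tag{A.5}
$$

Let $L_b(t)=(2\pi)^{-1}\int_{-\pi}^\pi P_t(\psi)^b\,\mathrm d\psi$. On the circle of points $\zeta$ with a given $t$, define the measure

$$
\mathrm dG_t=\frac{\sigma^{1-a}\,\mathrm d\psi}{2\pi L_a(t)} .
$$

These circles lie in $K$ for all $t$ in some interval $(0,t_0)$.

For integers $0\le k\le\nu/2$, let

$$
Q_k(z)=(1+z^2)^a\frac{\mathrm d^k}{\mathrm dz^k}(1+z^2)^{k-a}.
$$

These are the classical polynomials associated with the Student weight (see Forman and Sørensen, 2008). The polynomial $Q_k$ has the parity of $k$. Its degree is exactly $k$, because its leading coefficient $\prod_{j<k}(2k-2a-j)$ is nonzero.

The next identity is a form of the mean value theorem for powers of the Poisson kernel (Helgason, 1984).

**Lemma 2.** *$G_t$ is a probability measure. For $0\le k\le\nu/2$,*

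$$
\int Q_k(z_\zeta)f_\zeta(y)\,\mathrm dG_t=M_k(t)Q_k(y)f(y),\qquad M_k(t)=\frac{L_{a-k}(t)}{L_a(t)}>0 .
$$

**Proof.** By the chain rule and (A.5),

$$
Q_k(z_\zeta)f_\zeta(y)=c_\nu\sigma^{a-1}\frac{\partial^k}{\partial y^k}\Big\{P_t(\theta-\psi)^{a-k}(1+y^2)^{k-a}\Big\}.
$$

Integrating in $\psi$ under the derivative gives the identity. For $k=0$ it reads $\int f_\zeta\,\mathrm dG_t=f$, and integration in $y$ shows that $G_t$ has mass one. ∎

**Lemma 3.** *There are $c_0\in(0,1)$ and a probability measure $G$ on $K$ with the following property. Whenever $0<|\lambda|\le c_0$ and $|\gamma-1|\le c_0$, there is a probability measure $G'$ on $K$ such that $p=\int p_{\zeta,\lambda}\,\mathrm dG$ and $p'=\int p_{\zeta,\gamma\lambda}\,\mathrm dG'$ satisfy*

$$
\mathrm{KL}(p'\,\|\,p)\le C|\lambda|^\nu .
$$

**Proof.** Let $\mathcal O$ be the set of positive odd integers not exceeding $\nu/2$, and let $N$ be the least odd integer greater than $\nu/2$.

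We first construct a family of priors. With $x=(1+t^2)/(1-t^2)$,

$$
L_b(t)=\frac1\pi\int_0^\pi\big(x+\sqrt{x^2-1}\cos\psi\big)^{-b}\,\mathrm d\psi .
$$

This is Laplace's integral for the Legendre function of degree $-b$ (Whittaker and Watson, 1927, §15.23). As a function of $x$, it solves $\{(x^2-1)L'\}'=b(b-1)L$. The numbers $a$ and $a-k$, $k\in\mathcal O$, are distinct and at least $1/2$, so their eigenvalues $b(b-1)$ are distinct. The corresponding functions $L_b$ are thus linearly independent on $(0,t_0)$.

It follows that the curve $(M_k(t))_{k\in\mathcal O}$, $0<t<t_0$, lies in no affine hyperplane. Its convex hull therefore has an interior point $M^*$. By Lemma 2, every point $M$ of the hull corresponds to a finite mixture $G^M$ of the $G_t$ with

$$
\int f_\zeta\,\mathrm dG^M=f,\qquad\int Q_k(z_\zeta)f_\zeta\,\mathrm dG^M=M_kQ_kf\quad(k\in\mathcal O).\tag{A.6}
$$

Next we match the expansions of the two mixtures. For all real $u$,

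$$
2\Phi(u)=1+\sum_{k\in\mathcal O}\tau_ku^k+O(|u|^N),
$$

and every $\tau_k$ is nonzero. Changing the basis of odd polynomials gives

$$
\sum_{k\in\mathcal O}\tau_k\lambda^kz^k=\sum_{k\in\mathcal O}\lambda^ke_k(\lambda)Q_k(z),
$$

where the $e_k$ are polynomials with $e_k(0)\ne0$. Put

$$
M_k'=\frac{M_k^*e_k(\lambda)}{\gamma^ke_k(\gamma\lambda)} .
$$

If $c_0$ is small, $M'$ belongs to the hull. Take $G=G^{M^*}$ and $G'=G^{M'}$. By (A.6), the polynomial parts of $p$ and $p'$ coincide, and hence

$$
|p'(y)-p(y)|\le C|\lambda|^N\langle y\rangle^Nf(y).\tag{A.7}
$$

Finally, write the divergence as the integral of $p'\log(p'/p)-p'+p$. For $|y|\le1/|\lambda|$ we have $p\ge cf$, and the integrand is at most $(p'-p)^2/p$. For $|y|>1/|\lambda|$ we have $p,p'\le2f$ and $p\ge f\exp(-C\lambda^2y^2)$, so the integrand is at most $C\lambda^2y^2f$. Therefore

$$
\mathrm{KL}(p'\,\|\,p)\le C\lambda^{2N}\int_{|y|\le1/|\lambda|}\langle y\rangle^{2N-\nu-1}\mathrm dy+C\lambda^2\int_{|y|>1/|\lambda|}|y|^{1-\nu}\mathrm dy\le C|\lambda|^\nu,
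$$

because $2N>\nu>2$. ∎

## APPENDIX B: PROOFS OF THE THEOREMS

**Proof of Theorem 1.** Let $\mathbf e_1,\ldots,\mathbf e_r$ be the unit vectors. Put $h=c_1(\log r/n)^{1/\nu}$ with $c_1\le\min(c_0,B/2)$, and consider

$$
\alpha^1=h\mathbf e_1,\qquad\alpha^j=h\mathbf e_1+c_0h\mathbf e_j\quad(2\le j\le r).
$$

These vectors belong to $\mathcal A(c_0h)$, have different supports, and are at least $c_0h$ apart.

Under $\alpha^1$, draw the $\zeta_i$ independently from the measure $G$ of Lemma 3. Under $\alpha^j$, $j\ge2$, draw them independently from the measures $G'$ associated with $\lambda=h$ and $\gamma=1+c_0w_{ij}$. Let $\mathbb P_j$ be the resulting law of the sample. It is a product measure, so for small $c_1$,

$$
\mathrm{KL}(\mathbb P_j\,\|\,\mathbb P_1)\le Cnh^\nu\le\tfrac18\log r .
$$

We apply the inequalities of Fano and Pinsker (Tsybakov, 2009, Chapter 2). If $r\ge4$, Fano's inequality shows that every rule for guessing $j$ has maximal error probability at least

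$$
1-\frac{\frac18\log r+\log2}{\log r}\ge\frac38 .
$$

If $r\le3$, Pinsker's inequality for $\mathbb P_1$ and $\mathbb P_2$ gives the lower bound $\{1-\sqrt{(\log3)/16}\}/2>1/3$.

A correct support identifies $j$, and so does an estimate with error below $c_0h/2$. An average over $\boldsymbol\zeta$ is at most the supremum over $K^n$. Both claims follow with $c=c_0c_1/2$. ∎

**Proof of Theorem 2.** For all real $\lambda$ and $\Delta$,

$$
\Delta\{\Psi(\lambda+\Delta)-\Psi(\lambda)\}\ge\Delta^2\int_0^1|\lambda+u\Delta|^{\nu-1}\mathrm du\ge c(|\lambda|+|\Delta|)^{\nu-1}\Delta^2.\tag{B.1}
$$

The last step follows from homogeneity and compactness, and $c$ depends only on $\nu$.

We first bound the estimating function at the true value. Fix $d\in(0,B]$ and a nonrandom $\bar\alpha\in\mathcal A$ with $\|\bar\alpha-\alpha\|_1\le d$, and write $U(\cdot)=U(\cdot\,;\bar\alpha,d)$. Then $|\lambda_i|\le A_i$ and $d\le A_i\le2B$. Since $2\eta\le\nu-2$, Proposition 1 gives

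$$
\begin{aligned}
\omega_i|Eg_i(Y_i)-\Psi(\lambda_i)|&\le\varepsilon_0d^\nu,\\
\omega_i|g_i|&\le C\varepsilon_0^{-\eta}(d/A_i)^{\nu-1-\eta}\le C\varepsilon_0^{-\eta},\\
\omega_i^2Eg_i(Y_i)^2&\le C\varepsilon_0^{-2\eta}d^\nu(d/A_i)^{\nu-2-2\eta}\le C\varepsilon_0^{-2\eta}d^\nu .
\end{aligned}
$$

By Bernstein's inequality and a union bound over the coordinates,

$$
\Pr\{\|U(\alpha)\|_\infty>2\varepsilon_0d^\nu\}\le2r\exp(-c_2nd^\nu),\tag{B.2}
$$

where $c_2$ also depends on $\varepsilon_0$.

Next we show that one step halves the error. Suppose that $\|U(\alpha)\|_\infty\le2\varepsilon_0d^\nu$, and let $\check\alpha$ be the minimizer in Step 3 for this pilot value and radius. Since $\alpha$ is feasible, $\|U(\check\alpha)\|_\infty\le2\varepsilon_0d^\nu$ as well.

Put $v=\check\alpha-\alpha$ and $\Delta_i=w_i^\top v$. We have $|\Delta_i|\le2d$ and $A_i\le|\lambda_i|+2d$, so $(|\lambda_i|+|\Delta_i|)/A_i\ge|\Delta_i|/(2d)$. It follows that

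$$
\omega_i(|\lambda_i|+|\Delta_i|)^{\nu-1}\ge(|\Delta_i|/2)^{\nu-1}.
$$

By (B.1), Jensen's inequality and (C3),

$$
4\varepsilon_0d^\nu\|v\|_1\ge v^\top\{U(\alpha)-U(\check\alpha)\}\ge\frac cn\sum_{i=1}^n|\Delta_i|^{\nu+1}\ge c\kappa^{(\nu+1)/2}\|v\|_1^{\nu+1},\tag{B.3}
$$

where $c$ depends only on $\nu$. Fix $\varepsilon_0$ so small that (B.3) forces $\|v\|_1\le d/4$. When $d=d_k$, rounding to $\mathcal A_{k+1}$ adds at most $d_k/4$, so the new iterate is within $d_{k+1}$ of $\alpha$.

It remains to allow for the randomness of the pilot values. In each of the at most $r^s$ coordinate subspaces of dimension $s$, a volume comparison shows that at most $5^s$ points of $\mathcal A_k$ lie within $d_k$ of $\alpha$. Apply (B.2) to all these nonrandom points, for all $k$ with $d_k>C_*\ell_n^{1/\nu}$. The total failure probability is at most

$$
2r(5r)^s\sum_{j\ge0}(\delta/r)^{c_2C_*^\nu2^{j\nu}}\le\delta\tag{B.4}
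$$

for a large constant $C_*$, since $\delta/r\le1/2$.

Outside this event, induction from $\|\alpha^{(0)}-\alpha\|_1\le B=d_0$ gives $\|\alpha^{(k)}-\alpha\|_1\le d_k$ up to and including the stopping index. This proves the error bound. The statement on $\hat S$ follows coordinatewise. ∎

**Proof of Theorem 3.** The claim is trivial if $\ell_n\ge1$. Otherwise, by Proposition 1, each coordinate of $\tilde U(\alpha)$ has mean at most $B^\nu\ell_n$ in absolute value, and $|g_{B,\ell_n}|\le C\ell_n^{-\eta}$. Hoeffding's inequality and a union bound give $\|\tilde U(\alpha)\|_\infty\le C\ell_n^{1/2-\eta}$ with probability at least $1-\delta$.

With $v=\tilde\alpha-\alpha$, (B.1) and (4) yield

$$
c\kappa\|v\|_1^2\le v^\top\{\tilde U(\alpha)-\tilde U(\tilde\alpha)\}\le2\|v\|_1\|\tilde U(\alpha)\|_\infty,
$$

and the claim follows. ∎

**Proof of Theorem 4.** We use the coordinate $\theta\in[-\pi,\pi]$ of Section A.2, and $\tau_1=\sqrt{2/\pi}$. Fix an integer $q\ge\nu$, and let

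$$
F_m(\theta)=\left\{\frac{\sin(m\theta/2)}{m\sin(\theta/2)}\right\}^{2q}=\sum_{|j|<qm}\beta_j\cos j\theta .
$$

This is a power of the normalized Fejér kernel, so $\beta_j=\beta_{-j}\ge0$ and $\sum_j\beta_j=1$.

*Part (i).* Choose $\Xi(x)=\sum_{l=2}^{q+2}\xi_l\sin lx$ such that $\sum_l\xi_l=1$ and $\sum_l\xi_ll^{2j-1}=0$ for $j=1,\ldots,q$. This is possible because a generalized Vandermonde matrix with distinct positive nodes is nonsingular. Then $|\Xi(x)|\le C\min(1,|x|^{2q})$. The function $W(\theta)=F_m(\theta)\Xi(qm\theta)$ therefore satisfies

$$
|W(\theta)|\le C\min\{|m\theta|^{2q},|m\theta|^{-2q}\}.\tag{B.5}
$$

Moreover, $W(\theta)=\sum_{l,j}\xi_l\beta_j\sin\{(lqm+j)\theta\}$. All its frequencies exceed $m$, and its coefficients sum to one. Since $\int_{-\pi}^\pi\sin(k\theta)\cot(\theta/2)\,\mathrm d\theta=2\pi$ for every $k\ge1$,

$$
\int_{-\pi}^\pi W(\theta)\cot(\theta/2)\,\mathrm d\theta=2\pi.\tag{B.6}
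$$

In the coordinate $\theta$, the density $f$ becomes $\varpi(\theta)=\frac12c_\nu|\sin(\theta/2)|^{\nu-1}$. Put $h_\zeta(\theta)=f_\zeta(y)/f(y)$. By (A.5), $h_\zeta$ extends to a periodic analytic function on a strip around the real axis. The strip and a bound on $h_\zeta$ can be chosen uniformly over $K$, since $t$ is bounded away from one there. Letting $y\to\infty$ gives $h_\zeta(0)=\sigma^\nu$. Hence

$$
z_\zeta h_\zeta(\theta)=\sigma^{\nu-1}\cot(\theta/2)+\tilde h_\zeta(\theta),
$$

where $\tilde h_\zeta$ is also periodic, analytic and uniformly bounded on a fixed strip. The $j$-th Fourier coefficients of $h_\zeta$ and $\tilde h_\zeta$ are thus $O(\mathrm e^{-c_3|j|})$, and their integrals against $W$ are $O(\mathrm e^{-c_3m})$.

Define $g^*(y)=W(\theta)/\varpi(\theta)$, with $m=\lceil c_3^{-1}\log n\rceil$. We have $2\Phi(u)=1+\tau_1u+O(u^2)$ and $|z_\zeta|\le C/|\theta|$. Together with (B.5) and (B.6), this gives, uniformly over $\zeta\in K$ and $|\lambda|\le B$,

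$$
\begin{aligned}
E_{\zeta,\lambda}\,g^*(Y)&=\int2Wh_\zeta\,\Phi(\lambda z_\zeta)\,\mathrm d\theta=2\pi\tau_1\sigma^{\nu-1}\lambda+O(n^{-1})+O(m\lambda^2),\\
E_{\zeta,\lambda}\,g^*(Y)^2&\le C\int W^2|\theta|^{1-\nu}\,\mathrm d\theta\le Cm^{\nu-2}.
\end{aligned}
$$

Let $V=n^{-1}\sum_iw_ig^*(Y_i)$. By Chebyshev's inequality, $\|V-EV\|_\infty\le C_3\rho_n$ with probability at least $1-\delta/4$. If $\alpha=0$, then $\|EV\|_\infty\le C/n$.

If $0<\|\alpha\|_1\le c_4/m$ with $c_4$ small, then $\lambda_iEg^*(Y_i)\ge c\lambda_i^2-C|\lambda_i|/n$. Averaging over $i$ and using (C3), we get

$$
\|EV\|_\infty\ge\frac{\alpha^\top EV}{\|\alpha\|_1}\ge c\kappa\|\alpha\|_1-\frac Cn .
$$

Let $\hat\alpha$ be the estimator of Theorem 2 at level $\delta/4$. Reject $\alpha=0$ when $\|V\|_\infty>2C_3\rho_n$ or $\|\hat\alpha\|_1>c_4/(2m)$. Since $n^{-1/\nu}=o(1/m)$, the type I error is at most $\delta/2$ for large $n$.

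For a large constant $C$, the first criterion detects every $\alpha$ with $C\rho_n\le\|\alpha\|_1\le c_4/m$. The second detects every $\alpha$ with $\|\alpha\|_1>c_4/m$. In either case the type II error is at most $\delta/4$. This proves (i).

*Part (ii).* Fix $t\in(0,t_0)$. We tilt $G_t$ so as to cancel most of the first-order effect of the skewness. Put

$$
T_m(\theta)=\cot(\theta/2)\{1-F_m(\theta)\}=\sum_j\beta_j\cot(\theta/2)(1-\cos j\theta).
$$

This is a sine polynomial of degree less than $qm$, and $|T_m|\le2qm$. Also $y-T_m=yF_m$, and $F_m\le\min\{1,(1+y^2)^qm^{-2q}\}$. Splitting the integral at $|y|=m$ gives

$$
\int(y-T_m)^2f(y)\,\mathrm dy\le Cm^{2-\nu}.\tag{B.7}
$$

By (A.5), every bounded function $D$ of the angle $\psi$ satisfies

$$
\int D(\psi)f_\zeta(y)\,\mathrm dG_t=\frac{f(y)}{2\pi L_a(t)}\int_{-\pi}^\pi D(\psi)P_t(\theta-\psi)^a\,\mathrm d\psi .
$$

Now $P_t(\theta)^a=(1-t^2)^a(1-t\mathrm e^{\mathrm i\theta})^{-a}(1-t\mathrm e^{-\mathrm i\theta})^{-a}$, and all Taylor coefficients of $(1-x)^{-a}$ are at least one. The $j$-th Fourier coefficient of the even function $P_t^a$ is therefore at least $(1-t^2)^at^{|j|}$. Dividing Fourier coefficients, we obtain a real sine polynomial $D_m$ with

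$$
\int D_mf_\zeta\,\mathrm dG_t=T_mf,\qquad|D_m|\le C(qm)^2t^{-qm}\le\mathrm e^{C_4m}.
$$

Since $T_mf$ is odd in $y$, integration in $y$ shows that $\int D_m\,\mathrm dG_t=0$.

For small $h>0$, take $m=\lfloor\log(1/h)/(2C_4)\rfloor$. If $|\lambda|\le h$, then $|\lambda D_m|\le h^{1/2}$. Hence

$$
\mathrm dG^{(\lambda)}=\{1-\tau_1M_1(t)\lambda D_m\}\,\mathrm dG_t
$$

defines a probability measure on $K$.

Put $\eta'=\min(\nu-2,1)/4$. For all real $u$ we have $2\Phi(u)=1+\tau_1u+O(|u|^{1+\eta'})$. Using Lemma 2 with $k=0$ and $k=1$, we find that $\bar p_\lambda=\int p_{\zeta,\lambda}\,\mathrm dG^{(\lambda)}$ satisfies

$$
\frac{\bar p_\lambda}{f}-1=\tau_1M_1(t)\lambda(y-T_m)+O\big(h^{1+\eta'}\langle y\rangle^{1+\eta'}\big).
$$

The remainder includes the cross term, which is $O(h^{3/2}\langle y\rangle)$. Since $2+2\eta'<\nu$, (B.7) gives

$$
\mathrm{KL}(\bar p_\lambda\,\|\,f)\le\int\Big(\frac{\bar p_\lambda}{f}-1\Big)^2f\,\mathrm dy\le C\big(h^2m^{2-\nu}+h^{2+2\eta'}\big)\le\frac{Ch^2}{\{\log(1/h)\}^{\nu-2}} .
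$$

Under the null hypothesis, take $\zeta_i=\mathrm i$ for all $i$. Under the alternative, take $\alpha=h\mathbf e_1$ with $h=c\rho_n$, and draw the $\zeta_i$ independently from $G^{(\lambda_i)}$. For large $n$ we have $\log(1/h)\ge(\log n)/3$. The divergence between the two samples is then at most $Cc^2$, with $C$ independent of $c$. For small $c$, Pinsker's inequality makes their total variation distance at most $\delta$. Hence $\mathcal R_n(c\rho_n)\ge1-\delta$. ∎

## REFERENCES

[1] Aizenberg, L. (1993). *Carleman's Formulas in Complex Analysis*. Kluwer, Dordrecht.

[2] Azzalini, A. (1985). A class of distributions which includes the normal ones. *Scandinavian Journal of Statistics* **12**, 171–178.

[3] Bonhomme, S. (2012). Functional differencing. *Econometrica* **80**, 1337–1385.

[4] Bonhomme, S., Jochmans, K. and Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.

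[5] Butucea, C. and Matias, C. (2005). Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model. *Bernoulli* **11**, 309–340.

[6] Dhaene, G. and Weidner, M. (2023). Approximate functional differencing. arXiv:2301.13736.

[7] Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association* **96**, 1348–1360.

[8] Forman, J. L. and Sørensen, M. (2008). The Pearson diffusions: A class of statistically tractable diffusion processes. *Scandinavian Journal of Statistics* **35**, 438–465.

[9] Gómez, H. W., Venegas, O. and Bolfarine, H. (2007). Skew-symmetric distributions generated by the distribution function of the normal distribution. *Environmetrics* **18**, 395–407.

[10] Hallin, M. and Ley, C. (2014). Skew-symmetric distributions and Fisher information: The double sin of the skew-normal. *Bernoulli* **20**, 1432–1453.

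[11] Helgason, S. (1984). *Groups and Geometric Analysis*. Academic Press, Orlando.

[12] Ho, H. J., Pyne, S. and Lin, T. I. (2012). Maximum likelihood inference for mixtures of skew Student-t-normal distributions through practical EM-type algorithms. *Statistics and Computing* **22**, 287–299.

[13] Kotekal, S. (2024). Variance estimation in compound decision theory under boundedness. *Advances in Neural Information Processing Systems* **37**.

[14] Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *The Annals of Statistics* **1**, 38–53.

[15] Lin, J. G., Xie, F. C. and Wei, B. C. (2009). Statistical diagnostics for skew-t-normal nonlinear models. *Communications in Statistics – Simulation and Computation* **38**, 2096–2110.

[16] Matias, C. (2002). Semiparametric deconvolution with unknown noise variance. *ESAIM: Probability and Statistics* **6**, 271–292.

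[17] McCullagh, P. (1996). Möbius transformation and Cauchy parameter estimation. *The Annals of Statistics* **24**, 787–808.

[18] Neykov, M. (2023). On the minimax rate of the Gaussian sequence model under bounded convex constraints. *IEEE Transactions on Information Theory* **69**, 1244–1260.

[19] Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* **16**, 1–32.

[20] Song, Z. (2026). Minimax slope estimation and support recovery under weak Gaussian selection. arXiv:2610.24749.

[21] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

[22] Whittaker, E. T. and Watson, G. N. (1927). *A Course of Modern Analysis*, 4th ed. Cambridge University Press, Cambridge.

[23] Wu, L. C., Tian, G. L., Zhang, Y. Q. and Ma, T. (2017). Variable selection in joint location, scale and skewness models with a skew-t-normal distribution. *Statistics and Its Interface* **10**, 217–227.

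[24] Wu, L. C., Zhang, Z. Z. and Xu, D. K. (2013). Variable selection in joint location and scale models of the skew-normal distribution. *Journal of Statistical Computation and Simulation* **83**, 1266–1278.

[25] Zhang, X. (2026). Incidental parameters and singular information in panel stochastic frontier models. arXiv:2612.20451.
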